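# On the Metric Entropy of Vapnik-Chervonenkis Classes at Coarse and Fine Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

In [10], Kulkarni showed that a concept class of Vapnik-Chervonenkis (VC) dimension $d$ has, for a suitable distribution and any fixed accuracy below $\frac14$, metric entropy at least proportional to $d$. Haussler [7] proved an upper bound of the same order. These results relate entropy and dimension only up to a constant factor.

In this report, we first show that the worst-case factor tends to one as the accuracy approaches $\frac12$. For every $\delta>0$ there is an $\eta>0$ such that every class of VC dimension $d$, under every distribution, has metric entropy at most $(1+\delta)d+O_\delta(1)$ bits at accuracy $\frac12-\eta$. The coefficient one is optimal. Thus any $L$ concepts at pairwise distance at least $\frac12-o(1)$ shatter $(1-o(1))\log_2L$ points. We then consider accuracies tending to zero. If the growth function is $O(m^s)$ and $s$ is not an integer, we prove that for every fixed distribution and fixed prior, $o(\epsilon^{-s})$ balls of radius $\epsilon$ cover any fixed fraction, less than one, of the prior mass.

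## 1 Introduction

In [10], Kulkarni compared two measures of the size of a concept class. The VC dimension governs learning under all distributions, while the metric entropy governs learning under a fixed distribution [2]. He showed that a shattered set of $d$ points forces entropy proportional to $d$, complementing an upper bound of Dudley [4]. The standard upper bound today is that of Haussler [7].

Both quantities can be read as a number of bits. The entropy counts the bits needed to describe a concept approximately, and the dimension counts the labels that can be chosen freely. It is therefore natural to ask for the exact rate of exchange between them. To our knowledge, it has not been determined at any fixed accuracy, or in the limit where the accuracy approaches that of random guessing.

We determine it in that limit. A family of $L$ concepts cannot shatter more than $\log_2L$ points. We show that it shatters almost this many whenever its pairwise distances are at least $\frac12-\eta$, for a small constant $\eta$. The distances need not be equal, $\eta$ does not depend on $L$, and no algebraic structure is assumed. The usual argument through Sauer's lemma gives only half as many points.

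A second question in [10] is whether entropy that is approached by a sequence of distributions can be reached by a single one. It was raised there for infinite entropy, and we consider it for polynomial rates. Assouad [1] showed that the worst-case entropy exponent equals the exponent of the growth function, which need not be an integer. We show that a fixed distribution and a fixed prior can attain a power-law growth bound, up to a constant factor, only if the power is an integer.

In Section 2 we give definitions and the earlier results that we use. Section 3 contains the main theorem, on accuracies near $\frac12$, with consequences for codes, graphs and learning. Section 4 contains the integrality theorem and is independent of Section 3. In Section 5 we summarize and say what remains open.

## 2 Definitions and Previous Results

Let $P$ be a probability measure on a measurable space $X$. A *concept* is a measurable subset of $X$, and the distance between two concepts is $d_P(c,c')=P(c\Delta c')$. The *pattern* of a concept on a sample $(x_1,\ldots,x_m)$ is the vector of labels it assigns to these points.

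**Definition 1 (Growth Function and VC Dimension)** *For a concept class $C$, let $\Pi_C(m)$ be the largest number of patterns that $C$ has on a sample of size $m$. A sample of size $m$ is* shattered *if all $2^m$ patterns occur. The* VC dimension *is the largest size of a shattered sample.*

**Definition 2 (Metric Entropy)** *Let $N(\epsilon,C,P)$ be the least number of open balls of radius $\epsilon$, centered in $C$, that cover $C$. The* metric entropy *is $\log_2N(\epsilon,C,P)$. A set of concepts is* $\epsilon$-separated *if its pairwise distances are at least $\epsilon$. Let $M(\epsilon,C,P)$ be the largest size of an $\epsilon$-separated subset of $C$.*

A maximal separated set is a cover, so $N\le M$. Define
$$H(\epsilon,d)=\sup\log_2M(\epsilon,C,P),$$
where the supremum is over all probability spaces and all classes of VC dimension at most $d$. A separated set is itself a class with $N=M$. Hence $H(\epsilon,d)$ is also the largest possible metric entropy.

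We use Pajor's form [17] of Sauer's lemma [19].

**Theorem 1** *A set $A\subseteq\{-1,1\}^n$ shatters at least $|A|$ subsets of the $n$ coordinates. In particular, if $|A|>\sum_{i\le j}\binom ni$, then $A$ shatters a set of more than $j$ coordinates.*

The next result is due to Haussler [7]. The second inequality is the form given by his argument before Sauer's lemma is applied (see also [14, Section 5.3]).

**Theorem 2** *If $C$ has VC dimension at most $d$, where $d\ge1$, then for every $P$ and $0<\epsilon\le1$,*
$$M(\epsilon,C,P)\le e(d+1)(2e/\epsilon)^d\qquad\text{and}\qquad M(\epsilon,C,P)\le2\,\Pi_C(\lceil4d/\epsilon\rceil).$$

Near $\epsilon=\frac12$, the first inequality gives about $3.44$ bits per dimension. In the other direction, the $2^d$ parity functions on $\{0,1\}^d$ have VC dimension $d$ and pairwise distance $\frac12$ under the uniform distribution. Thus
$$H(\epsilon,d)\ge d\qquad\text{for all }\epsilon\le\tfrac12. \tag{1}$$

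Dudley's sampling argument [4] gives two bits per dimension in this range. Suppose $L$ concepts are $(\frac12-\eta)$-separated. Two of them, chosen independently and uniformly, agree on $m$ random points with probability at least $1/\Pi_C(m)$ and at most $1/L+(\frac12+\eta)^m$. For $m=\lceil(2+\delta)d\rceil$, Theorem 1 makes $\Pi_C(m)$ exponentially smaller than $2^m$. For small $\eta$ and large $d$, it follows that $L\le2^{m+1}$.

The factor two is inherent in this use of Sauer's lemma. The subsets of size at most $d$ of a $2d$-point set give more than half of all patterns, and still have VC dimension $d$.

## 3 Metric Entropy at Accuracies Near One Half

In this section we prove the main result.

**Theorem 3** *For every $0<\delta\le1$ there are $\eta>0$ and $A_0<\infty$, depending only on $\delta$, such that for every class $C$ of VC dimension at most $d$ and every distribution $P$,*
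$$\log_2N(\tfrac12-\eta,C,P)\le\log_2M(\tfrac12-\eta,C,P)\le(1+\delta)d+A_0 .$$
*Consequently,*
$$\lim_{\epsilon\uparrow1/2}\ \liminf_{d\to\infty}\frac{H(\epsilon,d)}d=\lim_{\epsilon\uparrow1/2}\ \limsup_{d\to\infty}\frac{H(\epsilon,d)}d=1 .$$

Throughout this section, concepts are regarded as functions with values $\pm1$. Their correlation is $\langle c,c'\rangle=\int cc'\,dP=1-2d_P(c,c')$. The theorem will follow from the next proposition.

**Proposition 1** *For every $0<\delta\le1$ there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\mathcal F$ consist of $L\ge2^{(1+\delta)k}$ concepts with $|\langle c,c'\rangle|\le\gamma$ for $c\ne c'$. Then $\mathcal F$ shatters $k$ points.*

The idea is as follows. We draw $4k$ points and keep only the low-degree Fourier terms of the distribution of patterns on them. This gives a polynomial $g$ with mean one and moderate size. We show that, for most sets of $k$ sample points, $g$ is very small on every extension of a missing pattern. If no $k$ points are shattered, these extensions fill nearly the whole cube, and $g$ cannot have mean one.

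**Parameters.** Let $h$ be the binary entropy function. Choose $0<\theta<\frac12$ with $4h(\theta/4)\le\delta/20$, and set
$$b=\lceil12/\delta\rceil,\qquad\gamma=2^{-4b/\theta}.$$
These depend only on $\delta$. We take $k$ sufficiently large in terms of $\delta$, and put
$$n=4k,\qquad u=\delta k,\qquad\tau=2^{-u/4},\qquad w=\lfloor\theta k/b\rfloor .$$
Call a subset of $[n]=\{1,\ldots,n\}$ *small* if it has at most $\theta k$ elements. Let $B$ be the number of small sets. Since $w\ge\theta k/(2b)$, we have
$$B\le2^{nh(\theta/4)}\le2^{u/20},\qquad\gamma^w\le2^{-2k}\le2^{-k-u},\qquad 1/L\le2^{-k-u}. \tag{2}$$

Draw $x_1,\ldots,x_n$ independently from $P$. For $S\subseteq[n]$ and a sign vector $y$, write
$$c_S=\prod_{i\in S}c(x_i),\qquad y_S=\prod_{i\in S}y_i,\qquad a_S=\frac1L\sum_{c\in\mathcal F}c_S .$$
By independence,
$$E[c_Sc'_S]=\langle c,c'\rangle^{|S|}. \tag{3}$$

**A tree of partial sums.** Consider the index set $T=[k]$. For a small set $R\subseteq[n]\setminus T$, a vector $y\in\{-1,1\}^T$, an integer $0\le t\le k$, and $S\subseteq[t]$, define
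$$Y_{R,y}(t,S)=\frac1L\sum_{c\in\mathcal F}c_R\,c_S\,y_S\prod_{t<i\le k}\bigl(1+y_ic(x_i)\bigr).$$
We regard $(t,S)$ as a node at level $t$ of a binary tree. The value of a node is the sum of the values of its children, and the leaves carry the Fourier terms:
$$Y_{R,y}(t,S)=Y_{R,y}(t+1,S)+Y_{R,y}(t+1,S\cup\{t+1\}),\qquad Y_{R,y}(k,S)=a_{R\cup S}\,y_S. \tag{4}$$
For given $R$ and $y$, a node is *heavy* if $|Y_{R,y}(t,S)|\ge\tau$. Expanding only the heavy prefixes is a device familiar from Fourier learning algorithms [12], where it is applied to sums of squared coefficients.

Let $V_y(t)$ be the set of $c\in\mathcal F$ with $c(x_i)=y_i$ for $t<i\le k$. Put
$$F_y(t)=Y_{\emptyset,y}(t,\emptyset)=2^{k-t}|V_y(t)|/L .$$
We say that $T$ is *good* for the sample if the following hold for every small $R\subseteq[n]\setminus T$.

(i) $|a_{R\cup S}|<\tau$ whenever $S\subseteq T$ and $R\cup S$ is not small.

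(ii) For every $y$ and $t$ with $F_y(t)\le2B$, at most $B$ nodes at level $t$ are heavy.

The same definitions apply to any $k$-element set $T\subseteq[n]$, with its elements listed in increasing order.

**Proposition 2** *Each fixed $k$-element set $T$ is good with probability at least $1-2^{-u/3}$.*

**Proof:** We may take $T=[k]$. If $R\cup S$ is not small, it has more than $w$ elements. By (2) and (3),
$$E\,a_{R\cup S}^2\le1/L+\gamma^w\le2\cdot2^{-k-u}.$$
There are at most $B2^k$ pairs $(R,S)$. By Markov's inequality, (i) fails with probability at most $2B2^{-u/2}$.

For (ii), a single second moment estimate would not survive the union bound over $y$. We use Theorem 1 to obtain several independent rare events.

Suppose more than $B$ nodes $(t,S)$ at level $t$ are heavy. By Theorem 1, the corresponding sets $S$ shatter more than $\theta k$ indices. In particular, they shatter some $W\subseteq[t]$ of size $bw$. Split $W$, in increasing order, into blocks $W_1,\ldots,W_b$ of size $w$. Then all of the events
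$$E_l=\{\text{some heavy node }(t,S)\text{ has }S\cap W=W_l\},\qquad l=1,\ldots,b,$$
occur.

Now fix $R,y,t,W$, and condition on the points $x_i$ with $i\notin W$. This determines $V=V_y(t)$ and $F=F_y(t)$, and we need only consider the case $F\le2B$. Among the remaining points, $E_l$ depends only on those indexed by $W_l$. Hence $E_1,\ldots,E_b$ are conditionally independent.

If $S\cap W=W_l$, then
$$Y_{R,y}(t,S)=\frac{2^{k-t}}L\sum_{c\in V}\pm\,c_{W_l},$$
with signs determined by the conditioning. By (3), its conditional second moment is at most
$$\frac{4^{k-t}}{L^2}\bigl(|V|+|V|^2\gamma^w\bigr)=\frac{2^{k-t}F}L+F^2\gamma^w .$$
There are at most $2^t$ such sets $S$. By (2), the conditional probability of $E_l$ is therefore at most
$$\tau^{-2}(F+F^2)2^{-u}\le6B^22^{-u/2}\le2^{-u/3}.$$
All $b$ events occur with conditional probability at most $2^{-bu/3}\le2^{-4k}$.

There are at most $B(k+1)4^k$ choices of $R,y,t,W$. Thus (ii) fails with probability at most $2^{-k}$. Finally, $2B2^{-u/2}+2^{-k}\le2^{-u/3}$ for large $k$. ∎

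The next proposition shows that, on a good set, the terms of high degree have a negligible sum for every pattern.

**Proposition 3** *If $T$ is good, then for every small $R\subseteq[n]\setminus T$ and every $y\in\{-1,1\}^T$,*
$$\Bigl|\,Y_{R,y}(0,\emptyset)-\sum_{S\subseteq T,\ R\cup S\text{ small}}a_{R\cup S}\,y_S\Bigr|\le4kB\tau .$$

**Proof:** Take $T=[k]$. Fix $R$, $y$ and $t_0<k$, and suppose that $F_y(t)\le2B$ for all $t>t_0$.

Start at the node $(t_0,\emptyset)$. Using (4), replace a node $(t,S)$ with $t<k$ by its two children whenever it is heavy or $R\cup S$ is small. By (ii), at most $2B$ nodes are expanded at each level. The process therefore ends with at most $4kB$ nodes.

Every leaf below $(t_0,\emptyset)$ for which $R\cup S$ is small is reached, since all its ancestors have the same property. No other final node is heavy. At levels $t<k$ this follows from the stopping rule, and at level $k$ it follows from (i). Hence
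$$\Bigl|\,Y_{R,y}(t_0,\emptyset)-\sum_{S\subseteq\{t_0+1,\ldots,k\},\ R\cup S\text{ small}}a_{R\cup S}\,y_S\Bigr|\le4kB\tau . \tag{5}$$

Taking $R=\emptyset$ and using $|a_S|\le1$, we obtain $F_y(t_0)\le B+4kB\tau\le2B$. Since $F_y(k)=1$, downward induction shows that $F_y(t)\le2B$ for all $t$. Thus (5) holds with $t_0=0$ for every $R$. ∎

**Proof of Proposition 1:** Suppose that $\mathcal F$ shatters no $k$ points. For $y\in\{-1,1\}^n$, define
$$g(y)=\sum_{S\subseteq[n]\text{ small}}a_S\,y_S .$$
For every sample, $|g|\le B$, and the mean of $g$ over the cube is $a_\emptyset=1$.

Let $A$ be the set of $y\in\{-1,1\}^n$ such that, for every good $T$, the restriction of $y$ to $T$ is the pattern of some member of $\mathcal F$ on $(x_i)_{i\in T}$.

If $y\notin A$, choose a good $T$ on which the pattern of $y$ is missing. Then $\prod_{i\in T}(1+y_ic(x_i))=0$ for all $c\in\mathcal F$. Hence $Y_{R,y}(0,\emptyset)=0$ for every small $R$ disjoint from $T$. Since
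$$g(y)=\sum_{R\subseteq[n]\setminus T\text{ small}}y_R\sum_{S\subseteq T,\ R\cup S\text{ small}}a_{R\cup S}\,y_S,$$
Proposition 3 gives
$$|g(y)|\le4kB^2\tau\qquad\text{for }y\notin A. \tag{6}$$

We next bound $|A|$. A set $U\subseteq[n]$ shattered by $A$ contains no good $T$, since otherwise $\mathcal F$ would shatter $(x_i)_{i\in T}$. Thus either $|U|<k$, or the first $k$ elements of $U$ do not form a good set. By Hoeffding's inequality, the fraction of subsets of $[4k]$ with fewer than $k$ elements is at most $e^{-k/2}$. Theorem 1 and Proposition 2 now give
$$E\,|A|\le2^n\bigl(e^{-k/2}+2^{-u/3}\bigr).$$

Fix a sample for which $|A|$ satisfies this bound. Averaging $g$ over the cube and using (6), we get
$$1\le4kB^2\tau+B\bigl(e^{-k/2}+2^{-u/3}\bigr).$$
By (2), the right side tends to zero as $k\to\infty$. This is a contradiction. ∎

**Proof of Theorem 3:** Take $\gamma$ and $k_0$ from Proposition 1, and let $\eta=\gamma^2/4$. Consider a $(\frac12-\eta)$-separated set of $L_0$ concepts in $C$. Its pairwise correlations are at most $\gamma^2/2$. It remains to remove large negative correlations.

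Suppose that $l\ge1$ members have correlation less than $-\gamma$ with a given member, and let $f$ be their average. By the Cauchy-Schwarz inequality,
$$\gamma^2<\langle f,f\rangle\le1/l+\gamma^2/2,$$
so $l<2/\gamma^2$. A greedy selection therefore gives at least $\gamma^2L_0/3$ concepts whose pairwise correlations lie in $[-\gamma,\gamma]$.

These concepts do not shatter $k=\max(d+1,k_0)$ points. Proposition 1 gives $\gamma^2L_0/3<2^{(1+\delta)k}$, which is the required bound. The limits follow from this bound, (1), and the monotonicity of $H$ in $\epsilon$. ∎

The proof allows $\log(1/\eta)=O(\delta^{-2}\log(2/\delta))$. The following random construction shows that $\eta$ must tend to zero with $\delta$.

**Proposition 4** *For each fixed $0<\epsilon<\frac12$,*
$$\liminf_{d\to\infty}\frac{H(\epsilon,d)}d\ge\log_2\frac2{1-\sqrt{1-2\epsilon}}>1 .$$

**Proof:** Fix $p<\frac12$ with $2p(1-p)>\epsilon$, and fix $0<\alpha<1$. Let $P$ be uniform on $qd$ points. Choose $L=\lfloor p^{-(1-\alpha)d}\rfloor$ independent concepts, each containing each point independently with probability $p$. If the integer $q$ is a sufficiently large constant, Hoeffding's inequality shows that they are $\epsilon$-separated with probability tending to one.

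If a given $d$-point set is shattered, then $d$ different concepts each contain at least $d-1$ of its points. This has probability at most $(Ldp^{d-1})^d=2^{-\Omega(d^2)}$. There are at most $2^{qd}$ sets, so with probability tending to one none is shattered. Now let $\alpha\downarrow0$ and $p\downarrow(1-\sqrt{1-2\epsilon})/2$. ∎

We note several consequences of Theorem 3.

First, a binary linear code with $L$ words has $\log_2L$ coordinates on which all patterns occur. Theorem 3 gives an approximate version for every binary code, linear or not, of relative distance at least $\frac12-\eta$. Whatever its length, it has $(\log_2L-A_0)/(1+\delta)$ such coordinates. The tradeoff between size, distance and VC dimension for codes was studied in [9].

Second, suppose that any two neighborhoods in an $n$-vertex graph differ in at least $(\frac12-o(1))n$ vertices. Then the neighborhoods have VC dimension $(1-o(1))\log_2n$, however slowly the error term decays. The same reasoning applies to the translates of the squares in a finite field of odd order. For that family, McDonald, Sahay and Wyman [16] proved the coefficient $\frac12$ and conjectured the coefficient one.

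Third, the statistical query dimension [3] counts concepts whose pairwise correlations tend to zero with their number. It is therefore at most $2^{(1+o(1))d}$ under every distribution. This sharpens the bound $2^{O(d)}$ of [20], and parities show that the exponent is optimal.

Finally, consider a learner who knows $P$ and may ask arbitrary yes/no questions about the target, as in [11]. By asking for the index of a nearby member of a cover, the learner obtains error below $\frac12-\eta$ with $(1+\delta)d+O_\delta(1)$ questions. The advantage $\eta$ is independent of $d$.

## 4 Fractional Exponents Under a Fixed Distribution

We now let the accuracy tend to zero. If $\Pi_C(m)=O(m^s)$, then Theorem 2 gives $N(\epsilon,C,P)=O(\epsilon^{-s})$. We ask whether this rate can be attained when both $P$ and a prior on the target are fixed, as in the Bayesian setting of [8].

Identify concepts that differ by a null set, and let $\overline C$ be the closure of $C$ under $d_P$. For a VC class this is a compact metric space. The following notion is a version of the $(\epsilon,\delta)$-entropy of [18].

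**Definition 3 (Covering Most of a Prior)** *For a Borel probability measure $\mu$ on $\overline C$ and $0<\delta<1$, let $N_\delta(\epsilon,\mu)$ be the least number of open balls of radius $\epsilon$ in $\overline C$ whose union has $\mu$-measure at least $1-\delta$.*

**Theorem 4** *Suppose that $\Pi_C(m)\le Am^s$ for all $m\ge1$, where $s>0$ is not an integer. Then for every fixed $P$, $\mu$ and $\delta$,*
$$\lim_{\epsilon\to0}\epsilon^sN_\delta(\epsilon,\mu)=0 .$$
*Moreover, $(\overline C,d_P)$ has $s$-dimensional Hausdorff measure zero.*

The conclusion fails for every positive integer $s$. The class with one threshold in each of $s$ disjoint intervals has growth $O(m^s)$, and under the uniform distribution it is an $s$-dimensional cube.

It is also essential that the learning problem be fixed. Let the concepts be the edges, viewed as two-point sets, of a disjoint union of incidence graphs of projective planes of unbounded order. These graphs have no four-cycles, so the growth is $O(m^{3/2})$. The uniform distribution on a component with $n$ vertices makes its order $n^{3/2}$ edges $(2/n)$-separated. Thus a sequence of distributions and priors attains the exponent $\frac32$.

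Theorem 4 resembles Marstrand's theorem that densities in Euclidean space exist only in integer dimension [13]. A different integrality result, for VC density over indiscernible sequences, is due to Guingona and Hill [5]. Our proof lowers the exponent by one at a time.

We work with compact sets $K$ of concepts modulo null sets, and write $M(\epsilon,K)$ for $M(\epsilon,K,P)$. Say that $K$ has *growth* $(A,s)$ if, for every $m\ge1$, each finite subset of $K$ has at most $Am^s$ patterns on almost every $m$-sample. Under the hypothesis of the theorem, $\overline C$ has this property, because its members are almost everywhere limits of members of $C$.

The property depends only on the null sets of $P$. We may apply Theorem 2 to finite subsets after discarding their null atoms. This shows that for every finite measure $Q$ equivalent to $P$, and $0<\epsilon\le Q(X)$,
$$M(\epsilon,K,Q)\le A'\,(Q(X)/\epsilon)^s, \tag{7}$$
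where $A'$ depends only on $A$ and $s$.

Fix a countable dense set $D\subseteq K$, with a measurable representative of each member. For $x\in X$, let $K_x$ be the set of $c\in K$ such that every neighborhood of $c$ contains two members of $D$ that differ at $x$. This set is compact. It is dual to the disagreement core used in active learning [6]. For closed $V\subseteq K$, put
$$\kappa(V)=P\{x:K_x\cap V\ne\emptyset\}.$$
To see that this is defined, let $Z_\rho(V)$ be the union of the sets $a\Delta a'$ over $a,a'\in D$ lying at distance less than $\rho$ from $V$ and from each other. By compactness, these measurable sets decrease to $\{x:K_x\cap V\ne\emptyset\}$ as $\rho\downarrow0$.

**Proposition 5** *If $K$ has growth $(A,s)$ with $s>1$, then $K_x$ has growth $(2^sA,s-1)$ for almost every $x$.*

**Proof:** Fix a countable base of open balls in $K$. For each finite collection of these balls, consider the set of $x'$ such that $K_{x'}$ meets all of them. Discard the union of those sets that are null, and take $x$ outside this union.

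Suppose that $c_1,\ldots,c_l\in K_x$ have distinct patterns on a random $m$-sample $U$ with probability $\alpha>0$. Choose basic balls $O_j\ni c_j$ of diameter at most $\rho$, where $3m^2l\rho<\alpha$. The set $Z$ of points $x'$ such that $K_{x'}$ meets every $O_j$ has positive measure.

Independently of $U$, draw $x_1,\ldots,x_m$ independently from $P(\cdot\mid Z)$. For each $i,j$, choose two members of $D\cap O_j$ that differ at $x_i$ and are within $\rho P(Z)$ of each other. Take the first such pair in a fixed enumeration, so that it depends only on $x_i$ and $j$.

Except with probability $3m^2l\rho$, each pair agrees with $c_j$ on $U$, and its two members agree at every $x_{i'}$ with $i'\ne i$. In that case, for fixed $j$, the chosen concepts have at least $m+1$ patterns on $x_1,\ldots,x_m$, since adding each coordinate increases the number of patterns.

With positive probability, $D$ therefore has at least $l(m+1)$ patterns on the combined sample. The law of this sample is absolutely continuous with respect to $P^{2m}$. Hence $l(m+1)\le A(2m)^s$. ∎

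**Proposition 6** *Let $J\subseteq K$ be compact with growth $(A_1,t)$, where $t>0$. For every closed $V\subseteq K$,*
$$\limsup_{\epsilon\to0}\epsilon^tM(\epsilon,J\cap V)\le A_1'\,\kappa(V)^t,$$
*where $A_1'$ depends only on $A_1$ and $t$.*

**Proof:** For $0<\rho<1$, let $Q$ be the sum of $\rho P$ and the restriction of $P$ to $Z_\rho(V)$. Two members of $V$ at distance less than $\rho$ agree almost everywhere outside $Z_\rho(V)$, by approximation from $D$. Thus $d_Q\ge\min(d_P,\rho^2)$ on $V$.

For $\epsilon\le\rho^2$, inequality (7) gives
$$\epsilon^tM(\epsilon,J\cap V)\le A_1'\bigl(P(Z_\rho(V))+\rho\bigr)^t .$$
Let $\epsilon\to0$ and then $\rho\to0$. ∎

Write $B(c,r)$ for an open ball. Call $K$ *$s$-full* if it carries a finite Borel measure $\mu$ such that
$$\limsup_{r\to0}\ \mu\{c:\mu(B(c,r))\le r^s\}>0 .$$
By rescaling $\mu$, one may replace $r^s$ here by any constant multiple of it.

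**Proposition 7** *If $K$ has growth $(A,s)$ with $s>1$ and is $s$-full, then $K_x$ is $(s-1)$-full for a set of $x$ of positive measure.*

**Proof:** Choose $\mu$ and $r_n\to0$ such that the sets $G_n=\{c:\mu(B(c,r_n))\le r_n^s\}$ have measure bounded away from zero. Implicit constants below are independent of $n$, $x$, and the sets considered.

Pass to a subsequence along which $1_{G_n}$ converges weakly in $L^2(\mu)$ to $f$. Put $\nu=f\mu$. Then $\nu\le\mu$ and $\nu(G_n)\to\int f^2d\mu>0$. For closed $V$, a maximal $r_n$-separated subset of $V\cap G_n$ shows that $\mu(V\cap G_n)\le r_n^sM(r_n,V)$. By Proposition 6,
$$\nu(V)\lesssim\kappa(V)^s. \tag{8}$$

Let $\rho_n=r_n/10$. By (7) and a maximal separated set, the points with $\nu(B(c,\rho_n))\le\beta\rho_n^s$ have total $\nu$-measure at most $A'\beta$. Choose a small constant $\beta>0$ and remove these points from $G_n$. For large $n$, the remainder still has $\nu$-measure bounded away from zero. A maximal $r_n$-separated subset of the remainder therefore has $\gtrsim\rho_n^{-s}$ points.

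Around these points take closed balls $B_{ni}$ of radius $\rho_n$ and $B_{ni}^*$ of radius $2\rho_n$. We have $\nu(B_{ni})\asymp\rho_n^s$, so (8) gives $\kappa(B_{ni})\gtrsim\rho_n$. Distinct balls $B_{ni}^*$ are at distance at least $6\rho_n$. By Proposition 5 and (7), almost every $K_x$ meets $\lesssim\rho_n^{1-s}$ of them. Hence $\sum_i\kappa(B_{ni}^*)\lesssim\rho_n^{1-s}$. After discarding at most half of the balls, we may assume that
$$\rho_n\lesssim\kappa(B_{ni})\le\kappa(B_{ni}^*)\lesssim\rho_n. \tag{9}$$
The union $U_n$ of the remaining $B_{ni}$ satisfies $\nu(U_n)\gtrsim1$.

Define measures on $K$ by
$$\lambda_{n,x}=\sum_{i:\ K_x\cap B_{ni}\ne\emptyset}\frac{\nu|_{B_{ni}}}{\kappa(B_{ni})}.$$
Each term has mass $\lesssim\rho_n^{s-1}$, so the total masses are uniformly bounded for almost every $x$. Also, $\int\lambda_{n,x}\,dP(x)=\nu|_{U_n}$.

Pass to a further subsequence along which $1_{U_n}$ converges weakly in $L^2(\nu)$ to some $f_1$. We may also arrange that $x\mapsto\int\psi\,d\lambda_{n,x}$ converges weakly in $L^2(P)$ for every $\psi$ in a countable dense rational vector space of continuous functions on $K$. By the Riesz representation theorem, the limits define a measurable family of measures $\lambda_x$ with uniformly bounded mass. They satisfy $\int\lambda_x\,dP(x)=f_1\nu$. For almost every $x$, they also satisfy
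$$\int\psi\,d\lambda_x\le\limsup_n\int\psi\,d\lambda_{n,x}\qquad\text{for all continuous }\psi. \tag{10}$$

Since $\lambda_{n,x}$ is supported within $2\rho_n$ of $K_x$, inequality (10) shows that $\lambda_x$ is supported on $K_x$. Next, let $O$ be open, and let $0\le\psi\le1$ be continuous with support in $O$. For large $n$,
$$\int\psi\,d\lambda_{n,x}\lesssim\rho_n^{s-1}M(\rho_n,K_x\cap\overline O).$$
Propositions 5 and 6, together with (10), give $\lambda_x(O)\lesssim\kappa(\overline O)^{s-1}$. If $c\in B_{ni}$, then $B(c,\rho_n)\subseteq B_{ni}^*$. Thus (9) yields
$$\lambda_x(B(c,\rho_n))\lesssim\rho_n^{s-1}\qquad\text{for all }c\in U_n. \tag{11}$$

Finally,
$$\int\lambda_x(U_n)\,dP(x)=\int_{U_n}f_1\,d\nu\longrightarrow\int f_1^2\,d\nu>0 .$$
By the reverse Fatou lemma, $\limsup_n\lambda_x(U_n)>0$ on a set of positive measure. For almost every such $x$, inequality (11) shows that $K_x$ is $(s-1)$-full. ∎

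**Proof of Theorem 4:** Suppose that $\overline C$ is $s$-full. Applying Propositions 5 and 7 a total of $\lfloor s\rfloor$ times, we obtain a $t$-full compact class with growth $(A_1,t)$, where $0<t<1$.

Any $l$ distinct concepts have distinct patterns on $l$ random points with positive probability, since each new point can split a group not yet separated. Thus $l\le A_1l^t$, and the class is finite. But a finite class is not $t$-full, because every point of positive mass has mass greater than $r^t$ for small $r$. Hence $\overline C$ is not $s$-full.

Now fix $\mu$, $\delta$ and $\Lambda>0$. For all small $r$, the set of $c$ with $\mu(B(c,r))>\Lambda r^s$ has measure at least $1-\delta$. A maximal $2r$-separated subset of it has at most $1/(\Lambda r^s)$ points. Therefore $N_\delta(2r,\mu)\le1/(\Lambda r^s)$. Since $\Lambda$ is arbitrary, the first assertion follows.

By Frostman's lemma [15, Theorem 8.17], a compact metric space of positive $s$-dimensional Hausdorff measure carries a nonzero finite measure with $\mu(B(c,r))\le r^s$ for all $c$ and all small $r$. Such a space is $s$-full, which proves the second assertion. ∎

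## 5 Summary

It was shown that, as the accuracy approaches $\frac12$, the largest metric entropy of a class of VC dimension $d$ is asymptotically one bit per dimension. The proof uses shattering twice. It first turns many large partial Fourier sums into independent rare events, and then shows that a polynomial of mean one would have to be small almost everywhere. It was also shown that a fixed distribution and prior cannot attain a growth bound $O(m^s)$ with fractional $s$.

Several questions remain. We have not determined the growth rate of $H(\epsilon,d)$ for a fixed $\epsilon<\frac12$, and Proposition 4 gives a natural candidate. Near $\frac12$, that lower bound exceeds one by order $\sqrt\eta$, while our upper bound approaches one much more slowly. Theorem 3 concerns the size of covers, and it does not show that $(1+\delta)d$ random examples suffice for weak learning under a known distribution. Finally, Theorem 4 concerns all but a fixed fraction of a prior. It does not assert that the covering number of the entire class is $o(\epsilon^{-s})$.
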